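\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\usepackage{hyperref}

\title[Multiplicative Weights is Turing Complete]{Multiplicative Weights is Turing Complete, Even in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The replicator flow in a matrix game is known to be Turing complete.
Andrade, Frongillo and Piliouras, who proved this, asked whether the same holds for the discrete algorithm, multiplicative weights.
We show that it does, already in self-play in one fixed zero-sum game.
The same game works for every constant learning rate up to $1$, and for rates decaying like $t^{-\alpha}$ with $\alpha<1/2$.
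Each input is represented by an open set of starting points.
It follows that no algorithm decides whether the average play of multiplicative weights in a zero-sum game converges.
\end{abstract}

\maketitle

\section{Motivation}\label{intro}

Two questions lead to this paper.

The first is due to Andrade, Frongillo and Piliouras \cite{afp}.
They built a symmetric matrix game in which the replicator flow simulates a universal Turing machine.
The discrete form of that flow is the multiplicative weights update (MWU, definition \ref{mwu}).
For MWU their argument gives only a bounded number of machine steps, because the discretisation error grows with time.
They left \emph{``establishing (or refuting) the Turing completeness of multiplicative weights''} as \emph{``an important open question''}.

The second is whether this can happen in a \emph{zero-sum} game, where MWU is the standard method for approximating equilibria \cite{fs}.
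There the iterates are known to drift away from interior equilibria \cite{bp18} and to expand volume \cite{cp}.
We know of no universality result for them.
The closest later work is by Hirota \cite{hi}, who runs tag systems inside finite games and shows that the replicator basin of a strict equilibrium can have a noncomputable probability.
Such a game cannot be zero-sum, since a strict equilibrium of a zero-sum game attracts every interior orbit of the flow.

We answer both questions affirmatively with one game (theorem \ref{main}).

The starting point is the view of Mondal and Ghosh \cite{mg}.
Once the tape is rationalised (definition \ref{rat}), a computation is a bounded orbit, and a learning iteration can inherit its failure to converge.
We place such an orbit inside the cumulative play of MWU, in a self similar way: each stage repeats one mechanism on a larger scale.
We use this idea from \cite{mg}, but none of the theorems there.

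Other ingredients also have a history.
Stacks stored in a Cantor set are from Moore \cite{mo} and Siegelmann and Sontag \cite{ss}.
Computing by straight motion between hyperplanes is from Asarin, Maler and Pnueli \cite{amp}.
Growth of energy like $\sqrt t$, proved by counting changes of leader, appears for gradient descent in \cite{bp19} and \cite{lpsw}; lemma \ref{pump} is a version of it for MWU.
The new step is to let this growth, which is itself a discretisation error, drive the computation.

\section{The Nature of Multiplicative Weights}\label{nature}

\subsection{Self-Play as an Iterative Map}

As in \cite{afp}, the game is symmetric and both players start alike, so one mixed strategy describes both.

\begin{definition}\label{mwu}
\textbf{Multiplicative Weights.}

Let $A$ be a skew-symmetric $N\times N$ matrix (definition \ref{zs}).
Fix $\eta\in(0,1]$ and $\alpha\in[0,1/2)$, and put $\tau_t=(t+1)^\alpha/\eta$.
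From initial scores $Y_0\in\mathbb R^N$, define
$$
x_t(a)=\frac{e^{Y_t(a)/\tau_t}}{\sum_b e^{Y_t(b)/\tau_t}},\qquad Y_{t+1}=Y_t+Ax_t,\qquad \bar x_t=\frac{x_0+\dots+x_{t-1}}{t}.
$$
\end{definition}

For $\alpha=0$ this is the map $x_{t+1}(a)\propto x_t(a)e^{\eta(Ax_t)_a}$ of the open question.
For $\alpha>0$ it is the usual no-regret form with decreasing learning rate $1/\tau_t$.
A rate $\eta>1$ is covered by dividing the payoffs by $\lceil\eta\rceil$.

\subsection{Rock-Paper-Scissors as a Source of Energy}

In a skew-symmetric game a strategy earns nothing against itself, so a leader cannot raise its own score.
A group of three strategies can.

\begin{definition}\label{pumpdef}
\textbf{Pump.}

Let $J$ be the matrix with $(Jp)_a=p_{a-1}-p_{a+1}$, indices modulo $3$.
A pump is a sequence in the plane $y_1+y_2+y_3=0$ with $1\le\|y(0)\|_\infty\le3$ and
$$
y(t+1)=y(t)+\pi_tJp(t),\qquad p_a(t)=\frac{e^{y_a(t)/\tau_t}}{\sum_be^{y_b(t)/\tau_t}},
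$$
where the $\pi_t\in[0,1]$ are arbitrary.
Its energy is $E_t=\tau_t\log\sum_ae^{y_a(t)/\tau_t}\ge0$.
\end{definition}

\begin{lemma}\label{pump}
\textbf{Energy Grows Like a Square Root.}

There are absolute constants $0<c_0\le1\le C_0$, and a number $T_*$ depending only on $\eta,\alpha$, such that for every pump and every integer $T\ge T_*$:
\begin{enumerate}[(a)]
\item $0\le E_{t+1}-E_t\le\pi_t+2(\tau_{t+1}-\tau_t)$ for all $t$.
\item If $T/4\le t_1\le t_2\le T$ and $E_{t_1}\ge4\tau_T$, then $E_{t_2}-E_{t_1}\le C_0\big(\tau_T+(t_2-t_1)/E_{t_1}\big)$.
\item $E_T\le C_0\sqrt T$.
\item If $\pi_t\ge1/2$ for $T/2\le t<T$, then $E_T\ge c_0\sqrt T$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\tau_t$ held fixed, one step raises the energy by
$G_t=\tau_t\log\sum_ap_ae^{\pi_t(Jp)_a/\tau_t}$.
The exponents lie in $[-1,1]$ and have mean zero under $p$.
On that interval $x^2/3\le e^x-1-x\le x^2$. Therefore
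\begin{equation}\label{gain}
\frac{\pi_t^2v}{6\tau_t}\le G_t\le\frac{\pi_t^2v}{\tau_t},\qquad
v=\sum_ap_a(Jp)_a^2=p_1p_2+p_2p_3+p_3p_1-9p_1p_2p_3 .
\end{equation}
The derivative of the energy in $\tau_t$ is the entropy of $p$, which lies in $[0,\log3]$. This proves (a).

Write $\tau=\tau_T$, so that $\tau/2\le\tau_t\le\tau$ on $[T/4,T]$.
Take $t_1$ as in (b). On $[t_1,T]$ we have
$$
\max y\ge E_{t_1}-\tau\log 3\ge E_{t_1}/2\ge2\tau .
$$
Rotate the indices so that $y_3$ is smallest, and put $d=y_2-y_1$.
While $y_3$ is smallest, $\max y-y_3\ge3\tau$, so $p_3\le e^{-3}<1/18$.
Hence $p_1p_2/2\le v\le3p_1p_2$, and
\begin{equation}\label{leg}
d(t+1)-d(t)=\pi_t(1-3p_3)\in[\pi_t/2,\pi_t],\qquad \tfrac1{18}e^{-|d|/\tau_t}\le v\le3e^{-|d|/\tau_t}.
\end{equation}
The difference $y_2-y_3$ changes by $\pi_t(3p_1-1)\ge-1$.
When this difference is at most $1$, the coordinate $y_1$ is largest and the change is nonnegative.
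So $y_2\ge y_3$ persists.

Call the period until $y_1<y_3$ first holds a \emph{leg}.
At its end $y_3-y_1\le2$ and $y_2=\max y\ge 2$, so $y_3\le1-y_2/2\le0$.
We then rotate the indices again.
The old $d$ ends at $y_2-y_1\ge\max y$, and the new $d$ starts at $y_3-y_2\le-\max y$.
Thus in every leg except the first and last in a time interval, $d$ crosses $[-E_{t_1}/2,E_{t_1}/2]$.
Call these legs complete. Each lasts at least $E_{t_1}$ steps.

By \eqref{gain} and \eqref{leg}, the sum of $G_t$ over any leg is at most
$$
\frac6\tau\sum_t\pi_te^{-|d(t)|/\tau}\le\frac{12e}\tau\int_{\mathbb R}e^{-|x|/\tau}dx<70 .
$$
At most $2+(t_2-t_1)/E_{t_1}$ legs meet $[t_1,t_2]$, which gives (b).

For large $T$ we have $\sqrt T\ge4\tau$.
Apply (b) from the first time in $[T/4,T]$ at which $E_t\ge\sqrt T$, if there is one.
Together with (a), this gives $E_T\le E_{\lceil T/4\rceil}+C\sqrt T$ with $C$ absolute.
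Iterating, and enlarging $C_0$ and $T_*$, gives (c).

For (d) we first show that $E_{\lceil3T/4\rceil}\ge4\tau$.
On our plane let $\varphi(y)=\log(\frac13\sum_ae^{y_a})$.
This function is positive away from $0$, is comparable to $|y|^2$ near $0$, and grows linearly.
So $\kappa=\sup y\cdot\nabla\varphi(y)/\varphi(y)$ is finite, and $\varphi(\theta y)\ge\theta^\kappa\varphi(y)$ for $0<\theta\le1$.
Consequently $Q_t=\tau_t^\kappa\varphi(y(t)/\tau_t)$ satisfies $Q_{t+1}\ge Q_t+\tau_t^{\kappa-1}G_t$.

Suppose $E_{\lceil3T/4\rceil}<4\tau$.
Then $y(t)/\tau_t$ stays in the compact set $\{\varphi\le8\}$ for $T/2\le t\le\lceil3T/4\rceil$.
On this set $v\ge c\varphi$ with $c>0$ absolute, since $v$ vanishes only at $0$ and is comparable to $|y|^2$ there.
Each of these steps therefore multiplies $Q_t$ by at least $1+c/(24\tau^2)$.
But $Q_0\le Q_t\le8\tau^\kappa$ at these times, $Q_0$ is bounded below in terms of $\eta$, and $T/\tau^2$ grows like $T^{1-2\alpha}$.
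This is a contradiction for large $T$.

So the description by legs applies from time $\lceil3T/4\rceil$.
Since $|d|\le3E_T$ and $d$ gains at least $1/4$ per step, a leg lasts at most $25E_T$ steps.
Hence there are at least $T/(125E_T)-2$ complete legs.
Each has at least $\tau$ steps with $|d|\le\tau$, so by \eqref{gain} and \eqref{leg} it gains an absolute constant $c'>0$.
Thus $E_T\ge c'(T/(125E_T)-2)$, which gives (d).
\end{proof}

\section{Computation, Self Similarity and Learning Iterations}\label{comp}

We write a machine as a recurrence, turn the recurrence into a game, and then prove that MWU follows it.
At time $T$ the tape will be held in scores of size $T$.
The order of play will be enforced by pumps, in scores of size $\sqrt T$.
The pumps then disturb the tape only by a relative error $T^{-1/2}$.

\subsection{The Rationalised Machine as a Recurrence}

Fix a universal stack machine $\mathbb U$ with labels $1,\dots,I$ (definition \ref{machine}).
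Its two stacks $\sigma_1,\sigma_2$ are represented by multiples of $(1,\rho(\sigma_1),\rho(\sigma_2))$, where $\rho$ is the rationalisation (definition \ref{rat}).
The operation with label $\iota$ acts on $z=(z_0,z_1,z_2)$ by an invertible matrix $D_\iota$.
Pushing $a$ replaces $z_1$ by $(az_0+z_1)/8$, popping $a$ replaces it by $8z_1-az_0$, a swap exchanges $z_1$ and $z_2$, and a skip does nothing.
In all cases $\|D_\iota^{\pm1}\|_\infty\le13$.

A fourth coordinate $z_3$ will record the last label. We write $s=(z,z_3)$ and put $\lambda=1/(2000I)$.
For a label $\iota$ and a digit $a\in\{1,3,5\}$, the \emph{cell} $(\iota,a)$ consists of those $s$ with
$$
z_0>0,\qquad|z_1|,|z_2|\le z_0,\qquad
\frac{z_3+z_1}{z_0}-\iota\in\Big[\frac a8-\frac1{32},\frac{a+1}8+\frac1{32}\Big].
$$

\begin{lemma}\label{relu}
\textbf{One Machine Step by Minima.}

There are rational matrices $\Phi$ of size $n\times4$ and $M$ of size $4\times n$, with $M$ surjective, such that on each cell $(\iota,a)$, with $\iota'=\operatorname{next}(\iota,a)$,
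\begin{equation}\label{F}
M\min(0,\Phi s)=\big((D_{\iota'}+\lambda D_\iota^{-1})z,\ \iota'z_0\big).
\end{equation}
The minimum is taken coordinatewise. The first three rows of $\Phi$ may be taken to be
$$
\Phi_0s=(I+\tfrac1{16})z_0-z_3-z_1,\qquad\Phi_1s=z_0,\qquad\Phi_2s=z_1 .
$$
\end{lemma}

\begin{proof}
For each threshold $\theta=\iota+a/8-1/16$ with $a\in\{1,3,5,7\}$, let $h_\theta=32(z_3+z_1-\theta z_0)$.
On every cell $|h_\theta|\ge z_0$. So for $i=0,1,2$,
$$
\min(0,h_\theta+z_i)-\min(0,h_\theta)=z_i\,1_{\{h_\theta<0\}} .
$$
Subtracting this identity for consecutive thresholds gives $z_i$ times the indicator of any one cell.
The right side of \eqref{F} is a rational combination of such functions.
Take all the $h_\theta$ and $h_\theta+z_i$ as rows of $\Phi$.
Add the three stated rows, with zero columns in $M$.
Finally add four zero rows, whose columns in $M$ form an identity matrix.
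\end{proof}

\begin{definition}\label{rec}
\textbf{The Recurrence.}

Let $W=\Phi M$, let $K$ be the largest absolute value of an entry of $W$, and let $m=4n$.
For a sequence $(u_k)_{k\ge-m}$ write
$$
V_l=\tfrac12(u_{2l}+u_{2l+1}),\qquad f_l=\tfrac12(u_{2l}-u_{2l+1}),\qquad f(q)=(f_{qn},\dots,f_{qn+n-1}).
$$
For $l=qn+r$ with $q\ge0$ and $0\le r<n$, the recurrence is
\begin{align}
u_{2l}&=\lambda u_{2l-m+1}+(1-\lambda)V_{(q-1)n}+K(V_{l-2n+1}-V_{l-1})\notag\\
&\qquad+\min\big(0,(Wf(q-1))_r\big),\label{even}\\
u_{2l+1}&=2\lambda V_{l-2n+1}+2(1-\lambda)V_{(q-1)n}-u_{2l}.\label{odd}
\end{align}
The \emph{state} at step $q$ is $s(q)=Mf(q-1)$, so that $Wf(q-1)=\Phi s(q)$.

Given an input $w$ and a small rational $\mu>0$, the initial values are as follows.
We take $V_l=1$ for $l<0$.
We take $f(-2)=f(-1)$, supported on the last four coordinates, with $s(-1)=s(0)=\mu\,(1,\rho(w5),\rho(5),1)$.
\end{definition}

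The recurrence has the form
\begin{equation}\label{forms}
u_k=\min_{c\in\mathcal C_{k\bmod m}}\ell_c(k),\qquad\ell_c(k)=\sum_{j=1}^{m-1}b_{cj}\,u_{k-m+j}.
\end{equation}
Here $\mathcal C_0,\dots,\mathcal C_{m-1}$ are disjoint index sets.
For odd $i$ the set $\mathcal C_i$ has one element.
For even $i$ it is $\{c_i,c_i'\}$, where $c_i'$ is the form containing the $W$ term.
(The index $c_0$ will not be needed by name, so that symbol keeps its meaning from lemma \ref{pump}.)
For every $c$,
\begin{equation}\label{partial}
\sum_{j=1}^{m-1}b_{cj}=1,\qquad\sum_{j=1}^{j_0}b_{cj}\ge\lambda\quad(1\le j_0\le m-1).
\end{equation}
Indeed, in \eqref{even} the first coefficient is $\lambda$.
The $K$ term adds at least $K/2$ to each partial sum with $2\le j_0\le m-2$, and the $W$ term subtracts at most $K/2$.
In \eqref{odd} the first coefficient is at least $\lambda$, and only the last is negative.

The game will need $b_{c1}>0$.
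This forces an old state to leak into each new one, and the term $\lambda D_\iota^{-1}$ in \eqref{F} is there to cancel the leak.
Put $B=\max_c\sum_j|b_{cj}|$ and $\varepsilon=\lambda/(100B^2)$.

\begin{lemma}\label{robust}
\textbf{The Recurrence Computes in Spite of Errors.}

There are $\mu,\xi_0>0$, independent of $w$, with the following property.
Let $\xi\le\xi_08^{-|w|}$, and suppose \eqref{forms} holds up to an error $\xi16^{-k}$ for $0\le k<k_1$.
Then $|u_k-1|\le\varepsilon$ for all $k<k_1$.

Moreover, let $0\le 2qn\le k_1$, and let $(\iota_q,\sigma_1,\sigma_2)$ be the configuration of $\mathbb U$ after $q$ steps on $w$.
Then the coordinates of $s(q)$ satisfy
\begin{equation}\label{accurate}
|z_0-\mu|\le\frac\mu{100},\qquad\Big|\frac{z_3}{z_0}-\iota_q\Big|\le\frac1{100},\qquad
\Big|\frac{z_i}{z_0}-\rho(\sigma_i)\Big|\le\frac{8^{-|\sigma_i|}}{100}\quad(i=1,2).
\end{equation}
\end{lemma}

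\begin{proof}
In this proof implied constants depend only on $\mathbb U$, $\Phi$ and $M$, and only indices below $k_1$ are considered.

Let $\delta_q=\max_r|V_{qn+r}-V_{(q-1)n}|$, which is zero for $q<0$.
By \eqref{odd}, $V_l$ equals $\lambda V_{l-2n+1}+(1-\lambda)V_{(q-1)n}$ up to the error. Hence
$$
\delta_q\le\lambda(\delta_{q-1}+2\delta_{q-2})+\xi16^{-q}.
$$
As $528\lambda<1/2$, induction gives $\delta_q\le2\xi16^{-q}$.
Now substitute $u_{2l}=V_l+f_l$ and $u_{2l-m+1}=V_{l-2n}-f_{l-2n}$ in \eqref{even}:
\begin{equation}\label{frec}
f(q)=-\lambda f(q-2)+\min(0,\Phi s(q))+O(\xi16^{-q}).
\end{equation}

We prove \eqref{accurate} by induction. It is exact for $q=0$.
If it holds up to $q$, then each state up to $s(q)$ lies in the cell of the true label and the true top digit.
Put $\Delta(q)=z(q+1)-D_{\iota_{q+1}}z(q)$.
Here $\Delta(-1)=0$, as the first label is a skip.
Multiplying \eqref{frec} by $M$ and using \eqref{F} gives
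\begin{align*}
\Delta(q)&=\lambda D_{\iota_q}^{-1}\Delta(q-1)+O(\xi16^{-q}),\\
z_3(q+1)&=\iota_{q+1}z_0(q)-\lambda z_3(q-1)+O(\xi).
\end{align*}
Since $13\cdot16\lambda<1/2$, the first equation gives $\Delta(q)=O(\xi16^{-q})$.

Let $z^*(j)=(1,\rho(\sigma_1),\rho(\sigma_2))$ be the exact vector at step $j$.
For $j\le q$ write
$$
\Delta(j)=\theta_0z^*(j+1)+(0,\theta_1,\theta_2),\qquad\theta_0,\theta_1,\theta_2=O(\xi16^{-j}).
$$
Later operations carry the first summand to $\theta_0z^*(q+1)$, which changes only the scale.
On the second summand they preserve the product of each component with $8^{\text{length of its stack}}$.
At step $j+1$ the stacks have length at most $|w|+j+2$.
Summing over $j$, at step $q+1$ we get
$$
|z_0-\mu|=O(\xi),\qquad8^{|\sigma_i|}\,|z_i-z_0\rho(\sigma_i)|\le\sum_{j\ge0}O(\xi16^{-j})\,8^{|w|+j+2}=O(\xi_0).
$$
Also $\lambda|z_3(q-1)|\le\mu/500$.
So \eqref{accurate} holds at $q+1$ if $\xi_0/\mu$ is small enough.

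Finally, \eqref{frec} gives $f_l=O(\mu+\xi)$, and $V_l=1+O(\xi)$.
By \eqref{even} and \eqref{odd}, every $u_k$ is $1+O(\mu+\xi)$.
Choose $\mu$ small, and then $\xi_0$.
\end{proof}

Note that \eqref{accurate} implies
\begin{equation}\label{margin}
|\Phi_0s(q)|\ge\mu/64,\qquad\text{and}\qquad\Phi_0s(q)<0\iff\iota_q=I .
\end{equation}

\subsection{The Self Similar Game}

Fix an integer $\Lambda\ge\max\{16B/\lambda,\ (1400C_0/c_0)^2\}$. It does not depend on $\eta$ or $\alpha$.

\begin{definition}\label{game}
\textbf{The Game.}

There are \emph{blocks} $j\in\mathbb Z/m\mathbb Z$ and one \emph{halting block} $*$, each made of three strategies.
There is one further strategy, a \emph{wall}, for each $c\in\bigcup_i\mathcal C_i$.
The wall $c_0'$ is the \emph{halting wall}.

For $c\in\mathcal C_i$ put
$$
g_{ci}=-\gamma_c,\qquad g_{c,i+j}=\gamma_cb_{cj}\Lambda^{m-j}\quad(1\le j\le m-1).
$$
For an ordinary wall take $\gamma_c=1/(b_{c1}\Lambda^{m-1})$ and $g_{c*}=1/4$, and call $i+1$ its \emph{successor}.
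For the halting wall take $\gamma_c=1/(4b_{c1}\Lambda^{m-1})$ and $g_{c*}=1$, and call $*$ its successor.

The matrix $A$ equals $J$ inside each block.
A strategy of block $j$ earns $g_{cj}$ against the wall $c$, and $c$ earns $-g_{cj}$ against it.
All other entries are zero.
\end{definition}

The matrix $A$ is rational and skew-symmetric. By the choice of $\Lambda$,
\begin{equation}\label{dom}
g_{cj}=1\text{ if $j$ is the successor of $c$},\qquad|g_{cj}|\le\tfrac14\text{ otherwise}.
\end{equation}

Consider a run of MWU in this game.
Let $\pi_j$ be the total probability of block $j$ and $P_j$ the mean of its three scores.
Write $x_c$ and $Y_c$ for the probability and the score of a wall.
In one step $P_j$ changes by $\sum_cg_{cj}x_c$, and $Y_c$ changes by $-\sum_jg_{cj}\pi_j$.
The scores of block $j$, less their mean, obey exactly the equation of a pump with weights $\pi_j$ (definition \ref{pumpdef}).
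Let $E_j$ be its energy.

The \emph{height} of block $j$ is $S_j=P_j+E_j$, and the height of a wall is its score.
Every block and wall is played with probability proportional to $e^{\text{height}/\tau_t}$.

\begin{definition}\label{start}
\textbf{Admissible Start.}

Fix a rational $\beta\in(\alpha,1/2)$ and a large multiple $L_0$ of $4\Lambda$, depending on $\eta,\alpha,\beta$.
For an input $w$ put
$$
L=L_064^{|w|},\qquad T_k=L\Lambda^k .
$$
With the initial values of definition \ref{rec}, set $X_{k\bmod m}(0)=T_ku_k$ for $-m\le k<0$, and $X_*(0)=0$.

The vector $Y^w$ gives the wall $c$ the score $-\sum_jg_{cj}X_j(0)$.
It gives each block the scores $(2,0,-2)$, with $\lceil2L^\beta\rceil$ added to all three in block $0$.
A start $Y_0$ is admissible for $w$ if $\|Y_0-Y^w\|_\infty<1/2$.
\end{definition}

Let $X_j(t)=X_j(0)+\sum_{t'<t}\pi_j(t')$, and let $Z(t)$ be the total probability given to walls before time $t$.
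Block indices are read modulo $m$.
From an admissible start lemma \ref{pump} applies to every block, and
\begin{equation}\label{ident}
\Big|Y_c(t)+\sum_jg_{cj}X_j(t)\Big|<\tfrac12,\qquad|P_j(t)|\le Z(t)+2L^\beta+2 .
\end{equation}

\subsection{Properties of the Learning Iteration}

From here on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $A$ and $\mu$.
The notation $o(\cdot)$ refers to $L_0\to\infty$, uniformly in $k$, $w$ and the admissible start.

\begin{lemma}\label{stage}
\textbf{One Stage of Play Evaluates One Term.}

Let $k\ge0$ and $i=k\bmod m$. Suppose that at a time $t_k$ of an admissible run:
\begin{enumerate}[(H1)]
\item $t_k\le2T_{k-1}$ and $Z(t_k)\le5C_0\sqrt{T_{k-1}}$.
\item Block $i$ is higher than every other block and wall by at least $T_k^\beta$.
\item $X_*(t_k)\le1$, and for $k-m<l<k$ we have $|X_l(t_k)-T_lu_l|\le1$ with $|u_l-1|\le\varepsilon$.
\item If $i=0$, the two values $\ell_c(k)$, $c\in\mathcal C_0$, differ by at least $\mu/64$.
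\end{enumerate}
Let $i^+$ be the successor of a wall minimising $\ell_c(k)$ over $\mathcal C_i$.
Then there is a time $t_{k+1}\ge t_k+0.8T_k$ at which (H1) holds for $k+1$, block $i^+$ is higher than everything else by at least $T_{k+1}^\beta$, and
\begin{equation}\label{step}
u_k:=X_i(t_{k+1})/T_k=\min_{c\in\mathcal C_i}\ell_c(k)+O(T_k^{-1/2}).
\end{equation}
Throughout $[t_k,t_{k+1}]$, all heights are at most $O(\sqrt{T_k})$, and the blocks other than $i,i^+$ have total probability at most $T_k^{-2}$.
\end{lemma}

\begin{proof}
Write $T=T_k$, $\nu=T^\beta$, $\tau=\tau_{2T}$ and $\ell_c=\ell_c(k)$.
Then $\tau=o(\nu)$ and $\nu=o(\sqrt T)$.

Up to time $2T$, call a block or wall \emph{silent} if it is at least $\nu/3$ below the highest.
The silent ones have total probability at most $Ne^{-\nu/(3\tau)}\le T^{-2}$.
So their total effect on any $X_j$, $P_j$, $Y_c$ or $Z$ is $o(1)$.
By lemma \ref{pump}(a), a block that stays silent gains at most $2\tau+1$ in energy.

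\emph{Step 1: where the walls are.}
Suppose all blocks other than $i$ have been silent since $t_k$. We use \eqref{ident} and (H3).
For $c\in\mathcal C_i$,
\begin{equation}\label{own}
Y_c=\gamma_c(X_i-T\ell_c)+O(1),\qquad|\ell_c-1|\le B\varepsilon\le1/100 .
\end{equation}
For $c\in\mathcal C_{i-1}$ we have $g_{ci}\ge1/4$, so
\begin{equation}\label{prev}
Y_c(t)\le Y_c(t_k)-\tfrac14\big(X_i(t)-X_i(t_k)\big)+1 .
\end{equation}
For $c\in\mathcal C_{i-j_0}$ with $2\le j_0\le m-1$,
\begin{align*}
\frac{-Y_c}{\gamma_cT_{k-j_0+m}}={}&\sum_{j<j_0}b_{cj}u_{k-j_0+j}+b_{cj_0}\frac{X_i}T\\
&+\Lambda^{-m}\Big(\sum_{j>j_0}b_{cj}u_{k-j_0+j-m}-u_{k-j_0}\Big)+o(1).
\end{align*}
If all $u_l$ were $1$ and $0\le X_i\le T$, the first line on the right would lie between two partial sums in \eqref{partial}, and so be at least $\lambda$.
For $0\le X_i\le(1+2B\varepsilon)T$, the whole right side differs from such a value by at most $3B^2\varepsilon+4B\Lambda^{-m}+o(1)<\lambda/2$. Hence for these walls
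\begin{equation}\label{far}
Y_c\le-\Omega(T)\qquad\text{as long as }X_i\le(1+2B\varepsilon)T .
\end{equation}

\emph{Step 2: block $i$ leads.}
Let $t'$ be the first time after $t_k$ at which another block or wall has height at least $S_i-\nu/2$, or $2T$ if that is earlier.
Before $t'$ everything except $i$ is silent.
On $[t_k,t']$ we have $|S_i|=O(\sqrt T)$, by \eqref{ident} and lemma \ref{pump}(c).
So \eqref{own} gives $X_i\le T\min_c\ell_c+O(\sqrt T)$.
As $X_i$ grows at rate $1-o(1)$, it follows that $t'\le t_k+1.1T<1.2T$.

On this interval $S_i$ falls by at most $o(1)$, and the other blocks rise by $o(\nu)$.
By (H2), \eqref{prev} and \eqref{far}, only a wall of $\mathcal C_i$ can cause $t'$. So \eqref{own} gives
\begin{equation}\label{hit}
X_i(t')=T\min_c\ell_c+O(\sqrt T).
\end{equation}
Since $X_i(t_k)\le X_i(0)+t_k\le4T/\Lambda$, we get $t'\ge t_k+0.8T$.

In particular $\pi_i\ge1/2$ on $[T/4,T/2)$, so $E_i(t')\ge c_0\sqrt{T/2}$ by lemma \ref{pump}(d).
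For $j\ne i$, lemma \ref{pump}(c) gives $E_j(t')\le C_0\sqrt{2T/\Lambda}+2\tau+1$.
Every $|P_j(t')|$ is at most $5C_0\sqrt{T/\Lambda}+o(\sqrt T)$.
With $H=S_i(t')$, the choice of $\Lambda$ now gives
\begin{equation}\label{dwarf}
\tfrac12c_0\sqrt T\le H\le2C_0\sqrt T,\qquad|S_j(t')|\le H/100\quad(j\ne i).
\end{equation}
This is the purpose of the pump: compared with $H$, all the other blocks are almost level, whatever their past.

\emph{Step 3: the walls lead.}
If $i\ne0$, call all walls of $\mathcal C_i$ \emph{live}. If $i=0$, call only the minimising wall live.
All live walls have successor $i^+$.
By \eqref{own}--\eqref{hit} and (H4), every other wall has height at most $-\Omega(T)$ at $t'$.
Scores move by at most $1$ per step, so this remains true for the $O(\sqrt T)$ steps still to be considered.

Let $R$ be the largest height of a live wall, so that $H-\nu/2\le R(t')\le H$.
Let $t''$ be the first time after $t'$ with $S_{i^+}\ge H-\nu$, or $t'+\lfloor2H\rfloor$ if that is earlier.

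We claim that all blocks other than $i$ are silent on $[t',t'')$.
Suppose this holds before time $t$.
Live walls gain from block $i$ and are unaffected by walls, so $R(t)\ge H-\nu/2-1$.
By \eqref{dom} and \eqref{dwarf}, each $j\notin\{i,i^+\}$ has
$$
S_j(t)\le H/100+(t-t')/4+2\tau+1\le0.6H .
$$
Also $S_{i^+}(t)<H-\nu$ if $t<t''$. The claim follows by induction.

Let $\gamma=\min_c\gamma_c$.
When $i$ is played, each live wall rises at rate at least $\gamma$.
When a live wall is played, $P_i$ falls at rate at least $\gamma$.
So $R-P_i$ gains at least $\gamma/2$ per step.
Lemma \ref{pump}(b), on the window $[T/2,2T]$, shows that $E_i$ gains only $O(\tau)$ on $[t',t'']$. Hence
\begin{equation}\label{fall}
R(t)-S_i(t)\ge\gamma(t-t')/2-\nu .
\end{equation}
Thus block $i$ is silent after $O(\nu)$ steps.
It follows that $X_i$ gains $O(\nu)$ and that $R\le H+O(\nu)$.
The remaining play goes to live walls, so by \eqref{dom}
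$$
S_{i^+}(t)=S_{i^+}(t')+(t-t')+O(\nu).
$$
By \eqref{dwarf}, $0.9H\le t''-t'\le1.1H$.
So at $t''$ both $S_{i^+}$ and $R$ are $H+O(\nu)$, while \eqref{fall} gives $S_i\le H-\gamma H/3$.

\emph{Step 4: the successor takes over.}
At $t''$ every block except $i^+$ is $\Omega(\sqrt T)$ below $H$.
In $O(\nu)$ further steps all heights move by $O(\nu)$, so these blocks stay silent.
For a live wall $c$, by \eqref{dom}, the difference $P_{i^+}-Y_c$ gains in one step the probability of the live walls plus that of $i^+$, up to $o(1)$.
This is at least $1/2$, and $E_{i^+}$ does not decrease.
So after $O(\nu)$ steps $i^+$ leads everything by $\Lambda^\beta\nu=T_{k+1}^\beta$. Call this time $t_{k+1}$.

We have $t_{k+1}\le2T$, and
$$
Z(t_{k+1})\le5C_0\sqrt{T/\Lambda}+1.1H+O(\nu)\le5C_0\sqrt T .
$$
Since $X_i$ gained only $O(\nu)$ after $t'$, \eqref{hit} gives \eqref{step}.
The last assertion of the lemma was checked in each of Steps 2 to 4.
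\end{proof}

\begin{theorem}\label{main}
\textbf{Multiplicative Weights is Turing Complete in a Zero-Sum Game.}

Let $A$ be the game of definition \ref{game}.
There are explicit disjoint open sets $U_{w'}$ of mixed strategies, one for each output word $w'$, with the following property.
For every $\eta\in(0,1]$ and $\alpha\in[0,1/2)$ there is a computable map $w\mapsto Y^w\in\mathbb Q^N$ such that, in every run with $\|Y_0-Y^w\|_\infty<1/2$:
\begin{enumerate}
\item The orbit $x_t$ meets $U_{w'}$ if and only if $\mathbb U$ halts on $w$ with output $w'$.
\item If $\mathbb U$ halts on $w$, then $\pi_*(t)\to1$, and $\bar x_t$ converges to the uniform distribution on the halting block.
\item If $\mathbb U$ does not halt on $w$, then $\pi_*(t)<1/2$ for all $t$, and $\bar x_t$ does not converge.
\item In both cases $\max_a(A\bar x_t)_a=O(t^{-1/2})$ for all large $t$.
\end{enumerate}
In particular MWU is Turing complete (definition \ref{tc}).
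\end{theorem}

\begin{proof}
Take $t_0=0$. Then (H1) and (H3) hold, and (H4) is \eqref{margin}.
The initial values satisfy \eqref{odd} for $u_{-1}$ exactly, so the wall of $\mathcal C_{-1}$ has score below $1/2$.
All other walls have negative scores, by \eqref{own} and \eqref{far}, which at time $t_0$ use only (H3).
The bonus of block $0$ therefore gives (H2).

Suppose stages $0,\dots,k-1$ have taken place without the halting block taking over.
As $\Lambda\ge256$, the errors in \eqref{step} meet the hypothesis of lemma \ref{robust} with
$$
\xi=O(L^{-1/2})\le\xi_08^{-|w|}.
$$
That lemma gives $|u_l-1|\le\varepsilon$, and \eqref{margin} gives (H4).
During stages $l+1,\dots,l+m-2$, block $l$ is neither the current block nor the successor.
So $X_l$ gains at most $\sum_{j\ge0}2/T_j\le1$ in those stages.
The same bound holds for $X_*$ over all stages so far. This gives (H3), and lemma \ref{stage} applies again.

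By \eqref{margin}, the stages continue until $k=2qn$, where $q$ is the first even step with $\iota_q=I$.
At that stage the successor is $*$. If $\mathbb U$ does not halt, they continue forever.

\emph{The case without halting.}
Lemma \ref{stage} gives $\pi_*<1/2$ at all times.
Let $k$ be a multiple of $m$.
The weight of block $0$ in $\bar x_{t_{k+1}}$ is at least $(T_ku_k-X_0(0))/(2T_k)\ge1/3$.
Its weight in $\bar x_{t_{k+2}}$ is at most $(T_ku_k+1)/(0.8T_{k+1})\le2/\Lambda$. This proves (3).

\emph{The case with halting.}
Let $k=2qn$ be the last stage and $T=T_{k+1}$.
We claim that at every $t\ge t_{k+1}$ the halting block leads by at least $\frac12\max(t,T)^\beta$.

Suppose this holds before $t$. Then the probability given to everything else since $t_{k+1}$ totals at most
$$
\sum_{t'\ge0}N\exp\Big(-\frac{\max(t',T)^\beta}{2\tau_{t'}}\Big)\le\frac12 .
$$
As $g_{c*}>0$, no wall has risen by more than $1$.
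No $P_j$ has moved by more than $1$, and no other block has gained more than $1+2\tau_t$ in energy.
So the lead at time $t$ is at least
$$
T^\beta+E_*(t)-E_*(t_{k+1})-3-2\tau_t .
$$
This suffices for $t\le T$.
For $t>T$, lemma \ref{pump}(c),(d) gives $E_*(t)-E_*(t_{k+1})\ge c_0\sqrt t-C_0\sqrt{2T_k}\ge\frac12c_0\sqrt t$, which also suffices.
The claim follows, and so $\pi_*\to1$.

The change in the pump of block $*$ is $J$ times the vector of cumulative plays of its three strategies.
This change is $O(\sqrt t)$, and the kernel of $J$ is spanned by $(1,1,1)$. This proves (2).

\emph{The output.}
The halting block can have probability above $1/2$ only in or after the last stage.
At those times $X_l=T_lu_l+O(1)$ for $k-2n\le l<k$.
For $r=1,2$ the walls $c_{2r}$ and $c_{2r}'$ have the same constant $\gamma'=1/(\lambda\Lambda^{m-1})$, and their payoffs differ only in the $W$ term.
So \eqref{ident} gives
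$$
Y_{c_{2r}}-Y_{c_{2r}'}=\gamma'\,T_{k+2r}\,\Phi_rs(q)+O(1).
$$
Therefore
$$
\psi(x):=\frac{\log(x_{c_4}/x_{c_4'})}{\Lambda^2\log(x_{c_2}/x_{c_2'})}=\frac{z_1(q)}{z_0(q)}+O(1/T_k).
$$
The first stack has length $|\sigma_1|\le|w|+q+1$.
By \eqref{accurate} and the size of $T_k$, the value $\psi(x_t)$ is within $8^{-|\sigma_1|}/4$ of $\rho(\sigma_1)$.
In the interior of the simplex define
$$
U_{w'}=\big\{x:\ \pi_*>\tfrac12,\quad x_{c_2}>x_{c_2'},\quad|\psi(x)-\rho(w'5)|<\tfrac128^{-|w'|-1}\big\}.
$$
These sets are open, and they are disjoint by definition \ref{rat}. This proves (1).

Finally, $t_k\ge0.8T_{k-1}$ for $k\ge1$.
So in both cases all heights, and hence all scores, are at most $O(\sqrt t)$ for large $t$.
As $A\bar x_t=(Y_t-Y_0)/t$, this gives (4).
\end{proof}

\begin{theorem}\label{undec}
\textbf{Convergence of the Average Play is Undecidable.}

Let $\alpha=0$ and fix a rational $\eta\in(0,1]$.
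\begin{enumerate}
\item In the fixed game $A$, no algorithm decides from a rational $x_0$ whether $\bar x_t$ converges.
\item No algorithm decides, from a rational zero-sum game, whether $\bar x_t$ converges from the uniform start.
\item In the game $A$, let $x_0$ be uniformly random in the simplex. The probability that $\pi_*$ ever exceeds $1/2$ is not a computable number (definition \ref{cr}).
\end{enumerate}
\end{theorem}

\begin{proof}
The mixed strategies that come from admissible starts for $w$ form an open set, and we can compute a rational box $Q_w$ inside it.
By theorem \ref{main}, taking a rational point of $Q_w$ reduces the halting problem to (1).

Write that point as $(n_1,\dots,n_N)/\sum_an_a$ with positive integers $n_a$, and replace strategy $a$ by $n_a$ identical copies.
The new matrix is skew-symmetric.
From the uniform start, copies keep equal weights, and their totals follow the original run. This gives (2).

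For (3), let $\mathcal O$ be the set of interior starts from which $\pi_*$ exceeds $1/2$ at some time.
The update is computable, so $\mathcal O$ is a union of rational boxes that can be listed by an algorithm.
Suppose its measure were computable.
Given $w$, list boxes until they cover all of $\mathcal O$ except a set of less than half the measure of $Q_w$.
If $\mathbb U$ halts on $w$, then $Q_w\subset\mathcal O$, and a listed box meets $Q_w$.
Otherwise $Q_w\cap\mathcal O=\varnothing$, and none does. This would decide halting.
\end{proof}

Part (3) is a counterpart, for MWU in a zero-sum game, of Hirota's theorem on basin probabilities \cite{hi}.

\section{Computation and Learning in Games - A Summary}\label{summary}

We return to the two questions of section \ref{intro}.
\begin{enumerate}
\item MWU is Turing complete (theorem \ref{main}), which answers the question of \cite{afp}.
The learning rate does not have to shrink with the length of the computation.
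Errors do not pile up, because the relative error of a stage falls faster than the stacks can magnify it (lemma \ref{robust}).

\item The zero-sum assumption does not prevent this.
The averages approach the set of equilibria (definition \ref{zs}), with gap $O(t^{-1/2})$, and yet they converge exactly when the machine halts.
Play appears to settle on one block for a long time and then leaves it, which is the kind of behaviour that motivated \cite{mg}.

The simulation depends on time being discrete.
Under the flow $\dot Y=Ax$, with constant $\eta$, the sum $\sum_ae^{\eta Y(a)}$ is conserved, so $P_*$ is bounded above.
Since $\dot P_*\ge\dot Z/4$, the walls of our game then receive only a finite amount of play in total.
\end{enumerate}

The result has limits.
The simulation is exponentially slow, and it concerns self-play from a common start.
It holds on open sets of starts, and so with positive probability, but we do not claim it almost surely.
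The borderline rate $t^{-1/2}$ is not covered, because $\tau_t$ is then of the same order as the energy of a pump.

\appendix
\section{Definitions Used}\label{ap}

\begin{definition}\label{zs}
\textbf{Symmetric Zero-Sum Game.}

This is a matrix $A$ with $A^{\mathsf T}=-A$, where $A_{ab}$ is the payoff of $a$ against $b$.
A mixed strategy $x$ is an equilibrium if $Ax\le0$.
The number $\max_a(Ax)_a\ge0$ is the gap of $x$.
\end{definition}

\begin{definition}\label{machine}
\textbf{Stack Machine.}

A stack is a finite word over $\{1,3\}$ followed by the bottom digit $5$. Its first digit is its top.
A stack machine has two stacks and labels $1,\dots,I$, with $I\ge2$.
Each label carries one operation: push a given digit $a\in\{1,3\}$ on the first stack, pop a given such digit from it, swap the stacks, or skip.

A configuration consists of the last label $\iota$ and the two stacks.
One step moves to the label $\operatorname{next}(\iota,a)$, where $a$ is the top of the first stack, and performs its operation.
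A digit is popped only when it is on top.

Labels $1$ and $I$ are skips, and $\operatorname{next}(I,a)=I$.
On input $w$ the machine starts at label $1$ with stacks $w5$ and $5$.
It halts with output $w'$ if it reaches $I$ with first stack $w'5$.
\end{definition}

Any Turing machine can be written in this form, by keeping the two halves of its tape on the two stacks.
We take $\mathbb U$ to come from a universal machine and to output its final tape. Its halting problem is undecidable.

\begin{definition}\label{rat}
\textbf{Rationalisation.}

For a stack $\sigma=a_1\dots a_h$ put $\rho(\sigma)=\sum_ja_j8^{-j}$.
This is the map of \cite{mg}, with the gaps between digits used in \cite{ss}.
\end{definition}

We have $\rho(\sigma)\in[a_1/8,(a_1+1)/8]$.
Two different stacks first differ at a position that both have, and there they differ by at least $2$.
Hence $|\rho(\sigma)-\rho(\sigma')|>8^{-\min(|\sigma|,|\sigma'|)}$.

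\begin{definition}\label{tc}
\textbf{Turing Complete Dynamics \cite{afp}.}

A dynamical system simulates a Turing machine if one can construct a starting point for each input, and an open set for each finite string, such that the orbit meets the set exactly when the machine halts with that string around its head.
It is Turing complete if it simulates a universal machine.
\end{definition}

In theorem \ref{main}, the open set for a string is the union of the $U_{w'}$ over the final tapes $w'$ that show this string.

\begin{definition}\label{cr}
\textbf{Computable Number.}

A real number is computable if some algorithm, given $j$, returns a rational number within $2^{-j}$ of it.
\end{definition}

\end{document}
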